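\documentclass[11pt]{article}
\usepackage[letterpaper,margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\def\e{\mathbb{E}}
\def\rbb{\mathbb{R}}
\def\bb{\mathbb{B}}
\def\vol{\operatorname{vol}}

\title{\bf\Large An Adaptive Sampling Method for Convex Finite Sums with Very Sparse Solutions, and the Limits of Uniform Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many component evaluations are needed to minimize the average of $n$ convex functions on $\rbb^d$, plus a convex regularizer, when the solution is sparse. Suppose that these functions are Lipschitz on a ball and that $N$ subspaces of dimension $s$ are given. We propose a randomized method that, with $\widetilde O(sn+s^3N)$ first-order oracle calls, finds a point as good as the best point of the ball in any of the subspaces, up to a prescribed error. The error and the Lipschitz constant enter only through logarithms. For an $s$-sparse minimizer one takes $N=\binom ds$. Hence, for fixed $s$ and $n\ge d^s$, polylogarithmically many passes over the data suffice. For $s=1$ the bound is $\widetilde O(n+d)$, which is optimal at high accuracy up to logarithms.

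The method chooses its components adaptively, and we prove that this is necessary. Consider $\ell_1$-regularized problems with an $s$-sparse minimizer and smooth, strongly convex components of condition number $\kappa\ge n$. Among methods whose sampling ignores the oracle's answers, the optimal number of passes at high accuracy is $\widetilde\Theta(\min\{d,\sqrt{\kappa/n},(s\kappa/n)^{1/3}\})$, even with exact Hessians. This class contains the usual stochastic proximal quasi-Newton methods. All bounds count oracle calls, not arithmetic operations.
\end{abstract}

\section{Introduction}
The problem studied in this paper is
\begin{equation}\label{eq:main}
\min_{x\in\rbb^d}F(x):=\frac1n\sum_{i=1}^nf_i(x)+h(x),
\end{equation}
where the components $f_i$ are convex and are accessed one at a time, and $h$ is a known convex function that may be nonsmooth. A common choice is a multiple of $\|\cdot\|_1$, whose purpose is to make the solution sparse. We ask whether a sparse solution also makes \eqref{eq:main} cheaper to solve accurately. The cost of a method is its number of component evaluations, and $n$ evaluations are called a \emph{pass}. For $L$-smooth, $\mu$-strongly convex components we write $\kappa=L/\mu$.

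\subsection{Deterministic methods}
Accelerated proximal gradient methods need $\widetilde O(\sqrt\kappa)$ passes. The center-of-gravity method needs $\widetilde O(d)$ passes whatever the conditioning \cite{NY}. If the minimizer lies in one of $N$ known subspaces of dimension $s$, one can also run that method in each subspace. This gives
\begin{equation}\label{eq:baseline}
\widetilde O\big(n\min\{d,sN\}\big)
\end{equation}
evaluations, which is $\widetilde O(nd)$ even if the minimizer has a single nonzero entry.

Sparsity is known to improve bounds that are polynomial in the conditioning. Garber \cite{Garber} obtains rates in terms of a mixed-norm condition number. On the $\ell_1$ ball, the classical Euclidean rates for $T$ gradients were recently improved to $\widetilde O(1/T)$ for Lipschitz functions \cite{BGMM}, and to $\widetilde O(1/T^3)$ for quadratic \cite{Ouyang} and general smooth functions \cite{Loginov,MBGM}.

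\subsection{Stochastic methods}
Variance reduction gives $\widetilde O(n+\kappa)$ evaluations \cite{JZ,KHR,XZ}, and acceleration gives $\widetilde O(n+\sqrt{n\kappa})$ \cite{Katyusha,Catalyst}. In high dimension the latter bound is optimal \cite{WS}, also for a broad class of second-order methods \cite{AS}. These lower bounds place no restriction on the sparsity of the solution. Sparse minimizers are exploited in \cite{ANW} under restricted strong convexity, at a sublinear rate. Dong et al.\ \cite{Dong} improve on $\widetilde O(nd)$ when each \emph{component} involves few variables, which is a different assumption.

Our starting point is the work of Song, Wang, Yuan and Yue \cite{SWYY}. They combine loopless SVRG with a stochastic L-BFGS metric, prove linear convergence, and report large gains on $\ell_1$-regularized logistic regression. Their rate does not improve on that of the identity metric. Two questions remain. How much can any method of this type gain on problems with sparse solutions? Can some method make the number of passes essentially independent of both $\kappa$ and $d$?

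\subsection{Our contributions}
\emph{An additive bound.} For Lipschitz convex objectives, Theorem~\ref{thm:main} replaces the product $nsN$ in \eqref{eq:baseline} by
\[
\widetilde O(sn+s^3N).
\]
In particular, a point as good as the best of $N$ given points can be found, to high accuracy, with $\widetilde O(n+N)$ evaluations, although evaluating $F$ at these points costs $nN$. If the minimizer is $s$-sparse and $n\ge s^2\binom ds$, then $\widetilde O(s)$ passes suffice. This answers the second question for very sparse solutions. We know of no earlier improvement on \eqref{eq:baseline} in this setting.

\emph{The limits of uniform sampling.} Call a method \emph{oblivious} if its sequence of component indices does not depend on the oracle's answers. The method of \cite{SWYY} is oblivious. For smooth, strongly convex components with $\kappa\ge n$, $h=\|\cdot\|_1$ and an $s$-sparse minimizer, Corollary~\ref{cor:obl} shows that the best oblivious method needs
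\[
\widetilde\Theta\big(\min\{d,\sqrt{\kappa/n},(s\kappa/n)^{1/3}\}\big)
\]
passes at high accuracy. The lower bound allows derivatives of all orders and unlimited memory. This answers the first question. It also gives problems with $s=1$ on which oblivious methods need $\Omega(nd)$ evaluations while ours needs $\widetilde O(n+d)$. The cube root in the upper bound is the phenomenon found in \cite{Loginov,MBGM,Ouyang}. Our part is the lower bound for exactly sparse minimizers and a short proof of the finite-sum upper bound.

\emph{Techniques.} The main method uses centroid cuts \cite{NY} and the control variates of SVRG \cite{JZ}. It searches for violated conditions in the spirit of Clarkson \cite{Clarkson}, and it subsamples by magnitude as in Indyk and Woodruff \cite{IW}. Returning a mixture that competes with the best candidate is familiar from statistical aggregation \cite{JRT}. Two ingredients appear to be new. The first is a random probe that bounds a convex function at all moderate reweightings of a mixture at once (Lemma~\ref{lem:probe}). The second is a geometric averaging that makes such bounds hold for all components at the same point (Lemma~\ref{lem:average}).

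\emph{Limitations.} The term $\binom ds$ is exponential in $s$, so the main theorem helps on sparse problems only when $s$ is small. We have not been able to make this term polynomial in both $d$ and $s$. The logarithmic factors are large, and we make no claim about arithmetic cost or practical speed.

\subsection{Organization}
Section~\ref{sec:pre} fixes the model and gives three lemmas. Section~\ref{sec:alg} describes the method and Section~\ref{sec:analysis} analyzes it. Section~\ref{sec:obl} treats oblivious methods, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}
An oracle call $(i,x)$ returns $f_i(x)$ and a subgradient, which is a fixed function of $(i,x)$. These define an affine minorant that we call the \emph{tangent} of $f_i$ at $x$. All other computation is free. We write $\|\cdot\|$ for the Euclidean norm, $\bb$ for its unit ball, and $a_\pm=\max\{\pm a,0\}$. The symbols $\widetilde O$ and $\widetilde\Theta$ hide polylogarithmic factors in the problem parameters, the accuracy and the failure probability.

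We use Gr\"unbaum's inequality \cite{LV}: a closed halfspace containing the barycenter of a log-concave probability measure has measure at least $1/e$. For an $s$-dimensional convex body $Q$ with centroid $u$, let
\[
Q^\circ=u+\tfrac1{2s}(Q-u),
\]
and let $\langle\psi\rangle_Q$ be the average of a function $\psi$ over $Q^\circ$.

\begin{lemma}\label{lem:geo}
(a) A closed halfspace that meets $Q^\circ$ contains at least a fraction $1/(2e)$ of the volume of $Q$.
(b) If $T$ is affine and $T(u)\ge0$, then $\max_QT\le22s^2\langle T_+\rangle_Q$.
\end{lemma}
\begin{proof}
(a) Let $\{z:a^\top z\ge c\}$ contain $(1-\frac1{2s})u+\frac1{2s}x$ with $x\in Q$. Then it contains $(1-\frac1{2s})Q_++\frac1{2s}x\subset Q$, where $Q_+=\{z\in Q:a^\top z\ge a^\top u\}$. Now use $\vol Q_+\ge e^{-1}\vol Q$ and $(1-\frac1{2s})^s\ge\frac12$.

(b) Let $M=\max_QT$. The set $\{T\ge M/(4s^2)\}$ meets $(Q^\circ)^\circ$. Applying (a) to $Q^\circ$ gives $\langle T_+\rangle_Q\ge M/(8es^2)$.
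\end{proof}

The next lemma is a standard Chernoff bound.

\begin{lemma}\label{lem:mart}
Let $Z_k\ge0$ be adapted to $(\mathcal F_k)$, and let $m_k=\e[Z_k\mid\mathcal F_{k-1}]$. Suppose that, conditionally on $\mathcal F_{k-1}$, each $Z_k$ is either constant or bounded by $\theta$. For $\gamma\in(0,1)$ and $a>0$, each of the inequalities
\[
(1-\gamma)\sum_{k\le r}Z_k\le\sum_{k\le r}m_k+a,\qquad(1-\gamma)\sum_{k\le r}m_k\le\sum_{k\le r}Z_k+a
\]
holds for all $r$ simultaneously with probability at least $1-e^{-\gamma a/\theta}$.
\end{lemma}
\begin{proof}
If $0\le Z\le\theta$, then $\e e^{tZ/\theta}\le\exp((e^t-1)\e Z/\theta)$ for every real $t$. Moreover $e^{\gamma(1-\gamma)}-1\le\gamma$ and $1-e^{-\gamma}\ge\gamma(1-\gamma)$. Hence $\exp(\frac\gamma\theta\sum((1-\gamma)Z_k-m_k))$ and $\exp(\frac\gamma\theta\sum((1-\gamma)m_k-Z_k))$ are supermartingales; a conditionally constant term only decreases them. Apply Ville's maximal inequality.
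\end{proof}

The last lemma says that a non-negligible positive part of a random variable shows up at some sample size.

\begin{lemma}\label{lem:sum}
Let $Y$ take finitely many values, each with probability at least $2^{-\bar k}$. Suppose that $\e Y_+>\rho\,\e Y_-$ with $\rho\in(0,1]$. If $S_q$ is a sum of $q$ independent copies of $Y$, then
\[
\sum_{k=0}^{\bar k}\Pr[S_{2^k}>0]\ge\rho/16.
\]
\end{lemma}
\begin{proof}
Put $b=\e Y_-$, $t_0=0$, $t_k=2^{k+1}b$ for $k\ge1$, and $\phi_k=\Pr[Y>t_k]$. For $k\ge1$, consider two events: some of the $2^k$ copies exceeds $t_k$, and their negative parts sum to at most $t_k$. Together they imply $S_{2^k}>0$. The second has probability at least $1/2$ by Markov's inequality. Both events are increasing, so they are positively correlated by Harris's inequality \cite{Harris}. Thus
\[
\Pr[S_{2^k}>0]\ge\tfrac12\big(1-e^{-2^k\phi_k}\big)\ge\tfrac14\min\{1,2^k\phi_k\},
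\]
which also holds for $k=0$.

If $\phi_{\bar k}>0$, then $2^{\bar k}\phi_{\bar k}\ge1$ and we are done. Otherwise
\[
\rho b<\e Y_+\le\sum_{k<\bar k}(t_{k+1}-t_k)\phi_k\le4b\sum_k2^k\phi_k.
\]
Hence $\sum_k2^k\phi_k\ge\rho/4$, and the claim follows.
\end{proof}

\section{Algorithm}\label{sec:alg}
Sections~\ref{sec:alg} and~\ref{sec:analysis} need neither smoothness nor strong convexity.

\begin{assumption}\label{ass:lip}
Each $f_i+h$ is finite and convex on $\rbb^d$, and its subgradients on $R\bb$ have norm at most $G$. The numbers $G,R$ and subspaces $E_1,\dots,E_N$ of dimension $s\ge1$ are given.
\end{assumption}

Let $F_E^*$ be the minimum of $F$ over $\bigcup_jE_j\cap R\bb$. By scaling, we take $G=R=1$. Write $F=\sum_ig_i$ with $g_i=(f_i+h)/n$. For $\epsilon,\delta\in(0,\frac12)$ and a sufficiently large absolute constant $C_0$, set
\begin{gather*}
\Lambda=\ln\frac{8nNs}{\epsilon\delta},\qquad S=\lceil\log_2(1/\epsilon)\rceil+1,\qquad\gamma=\frac1{1000S},\\
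\bar k=\lceil\log_24N\rceil,\qquad\bar l=\lceil\log_2n\rceil,\qquad\chi=\frac{\gamma}{700(\bar k+1)(\bar l+1)},\qquad J=\lceil C_0\Lambda/\chi\rceil.
\end{gather*}
The method receives a target $U\le F(0)$ and looks for a point with $F\le U+\epsilon$.

\subsection{Construction of the cells}
In each subspace we keep a compact convex \emph{cell} $Q_j\subset E_j\cap\bb$. The method works in \emph{rounds}. At the start of a round, let $u_j$ be the centroid of $Q_j$ and let $p_j=\vol Q_j/\sum_r\vol Q_r$, with $s$-dimensional volumes. These stay fixed during the round. Only cells with $p_j\ge1/(4N)$ take part. For a nonzero $w\in\rbb_+^N$ and a convex function $D$, write
\[
|w|=\sum_jw_j,\qquad x(w)=\frac1{|w|}\sum_jw_ju_j,\qquad D[w]=|w|\,D(x(w)).
\]
Convexity gives $D[w+w']\le D[w]+D[w']$.

A round consists of \emph{stages}. A stage has a reference point $y$ and a scale $\Gamma$. One pass gives the tangents $\ell_i$ of $g_i$ at $y$, and we put
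\[
\ell=\sum_i\ell_i,\qquad D_i=g_i-\ell_i,\qquad b_j=U-\ell(u_j).
\]
Then $0\le D_i\le4/n$ on $\bb$, and $F(u_j)\le U$ exactly when $\sum_iD_i(u_j)\le b_j$.

Let $T_{ij}$ be the positive part of the tangent of $D_i$ at $u_j$, and let $v_{ij}=\langle T_{ij}\rangle_{Q_j}$. One oracle call gives both. The function $T_{ij}$ is convex. By Jensen's inequality and Lemma~\ref{lem:geo}(b),
\begin{equation}\label{eq:entries}
0\le T_{ij}\le D_i,\qquad D_i(u_j)\le v_{ij},\qquad T_{ij}\le22s^2v_{ij}\ \text{ on }Q_j.
\end{equation}
Let $\tau=\gamma^2\Gamma/(44s^2C_0\Lambda)$. The pair $(i,j)$ has \emph{level} $0$ if $v_{ij}>\tau$, and level $l\in\{1,\dots,\bar l\}$ if $\tau<2^lv_{ij}\le2\tau$. The remaining pairs are called \emph{negligible}; they satisfy $v_{ij}\le\tau/n$.

\subsection{Construction of the cuts}
We cannot afford to read all $nN$ numbers $v_{ij}$. The following procedure locates the ones that matter. Here $A$ is the current set of active cells.

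\medskip\noindent\textbf{Probe of component $i$.}
Draw $k$ uniformly from $\{0,\dots,\bar k\}$. Draw $2^k$ independent indices from $A$, with probabilities proportional to $p_j$. Compute the tangent $T$ of $D_i$ at the mean of their centroids. Return one of the $2^k$ drawn indices, chosen with probability proportional to $T(u_j)_+$. If all these numbers vanish, return nothing.

\medskip\noindent For each active cell we accumulate a convex function $\Psi_j$, which estimates a part of $\sum_iD_i$.

\medskip\noindent\textbf{Search $(i,l)$.}
Probe component $i$ repeatedly, and compute $T_{ij}$ for each returned index $j$. If $(i,j)$ has level $l$ and $j$ is returned for the first time in this search, then $j$ is \emph{found}, and $2^lT_{ij}$ is added to $\Psi_j$. Stop after $J$ consecutive probes that find nothing.

\medskip\noindent\textbf{Cutting rule.}
Each $j\in A$ with $(1-\gamma)\langle\Psi_j\rangle_{Q_j}>b_j+\gamma\Gamma$ is \emph{cut}. It is removed from $A$, and $Q_j$ is replaced by
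\begin{equation}\label{eq:cut}
\{x\in Q_j:\ \ell(x)+(1-\gamma)\Psi_j(x)\le U+\gamma\Gamma\}.
\end{equation}
The closed convex set \eqref{eq:cut} misses a point of $Q_j^\circ$. By Lemma~\ref{lem:geo}(a), a cut removes at least a fraction $1/(2e)$ of the volume of $Q_j$.

\begin{algorithm}[ht]
\caption{A sweep over the components}\label{alg:sweep}
\begin{algorithmic}
\State Set $\Psi_j=0$ for all $j\in A$.
\For{$i=1,\dots,n$}
\State Run Search $(i,0)$, applying the cutting rule after every find. Let $A^i$ be the resulting set $A$.
\State For $l=1,\dots,\bar l$, run Search $(i,l)$ with probability $2^{-l}$, using independent coins.
\State Apply the cutting rule.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{An adaptive sampling method for (\ref{eq:main})}
Removing one cell may reveal that a component, harmless so far, is large at the mean of the remaining centroids. Following such a chain of removals to its end could take $N$ sweeps. Algorithm~\ref{alg:main} stops after logarithmically many sweeps, and it keeps the removed centroids in its mixture with geometrically decreasing weights.

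\begin{algorithm}[ht]
\caption{An adaptive sampling method with target $U$}\label{alg:main}
\begin{algorithmic}
\State Set $Q_j=E_j\cap\bb$ for all $j$.
\For{round $=1,\dots,\lceil\frac6\gamma(\ln N+s\ln\frac{\sqrt s}{\epsilon})\rceil+1$}
\State Compute $u_j$ and $p_j$. Set $A=\{j:p_j\ge1/(4N)\}$, $y=0$ and $\Gamma=1$.
\For{stage $=1,\dots,S$}
\State Compute the tangents $\ell_i$ at $y$. \emph{Discard} from $A$ all $j$ with $b_j>\Gamma$, leaving $Q_j$ unchanged.
\State Apply the cutting rule with $\Psi_j=0$, and set $A_0=A$.
\State Perform $K=\lceil\log_2\frac{16}{\gamma\Gamma}\rceil$ sweeps. Let $A_k$ be the set $A$ after sweep $k$.
\State Set $\bar w_j=p_j\sum_{k=0}^K2^k\mathbf 1[j\in A_k]$ and $y=x(\bar w)$.
\State If $F(y)\le U+\epsilon$, return $y$. Otherwise set $\Gamma=\Gamma/2$.
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

A round ends, and the next one begins, as soon as the cells cut in it have total weight at least $\gamma$ under $p$. The algorithm reports failure in four cases: a round that has not ended has $p(A)<1/2$, the stages of a round run out, the rounds run out, or all cells have volume zero.

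\section{Convergence analysis}\label{sec:analysis}
We first analyze a probe, then a sweep, and then a stage.

\subsection{Analysis of a probe}
\begin{lemma}\label{lem:probe}
Let $X\subset A$. Suppose that a probe of component $i$ returns an index of $A\setminus X$ with probability less than $\gamma/(640(\bar k+1))$. Then every $w\in\rbb_+^N$ with support $A$ and $\max_{j\in A}w_j/p_j\le10\min_{j\in A}w_j/p_j$ satisfies
\[
D_i[w]\le(1+\gamma)\sum_{j\in X}w_jv_{ij}.
\]
\end{lemma}
\begin{proof}
Suppose that the conclusion fails for some $w$. Let $a_j$ be the value at $u_j$ of the tangent of $D_i$ at $x(w)$. Then $\sum_jw_ja_j=D_i[w]$ and $(a_j)_+\le v_{ij}$. Define
\[
Y_j=a_j\quad(j\in A\setminus X),\qquad Y_j=-(a_j)_--2v_{ij}\quad(j\in X).
\]
We have
\[
\sum_jw_j(Y_j)_+=D_i[w]+\sum_jw_j(a_j)_--\sum_{j\in X}w_j(a_j)_+
>\sum_jw_j(a_j)_-+\gamma\sum_{j\in X}w_jv_{ij}\ge\frac\gamma2\sum_jw_j(Y_j)_-.
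\]
Let $Y=Y_j$ for an index $j$ drawn as in the probe. The condition on $w$ gives $\e Y_+>\frac\gamma{20}\e Y_-$. Each index has probability at least $1/(4N)\ge2^{-\bar k}$. By Lemma~\ref{lem:sum}, the drawn indices $j_1,\dots,j_q$ satisfy $\sum_rY_{j_r}>0$ with probability at least $\gamma/(320(\bar k+1))$.

On that event, let $z$ be the mean of the drawn centroids and $T$ the tangent at $z$. Then
\[
\sum_rT(u_{j_r})=qD_i(z)\ge\sum_ra_{j_r}\ge\sum_rY_{j_r}+2\sum_{r:j_r\in X}v_{ij_r}>2\sum_{r:j_r\in X}T(u_{j_r})_+.
\]
So the returned index lies outside $X$ with conditional probability at least $1/2$. This contradicts the hypothesis.
\end{proof}

\subsection{Analysis of a sweep}
Assume that $U\ge F_E^*+2\epsilon$, and let $F_E^*$ be attained at $x^\star\in E_{j^\star}\cap\bb$. Let $W$ be the convex hull of the $2s$ points $(1-\epsilon)x^\star\pm\epsilon e_r$, where $(e_r)$ is an orthonormal basis of $E_{j^\star}$. Then $W\subset E_{j^\star}\cap\bb$ and $F\le U$ on $W$. Moreover, $W$ contains an $s$-dimensional ball of radius $\epsilon/\sqrt s$.

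For the analysis, imagine that each Search $(i,l)$ with $l\ge1$ is carried out \emph{before} its coin is tossed. The coin then decides only whether the functions $\Psi_j$ are updated. This does not change the law of the algorithm, and it defines the found indices for every search. Let $X^i$ be the set of $j\in A^i$ such that $j$ is found for component $i$ or $(i,j)$ is negligible.

\begin{lemma}\label{lem:sweep}
Consider a sweep that starts with $W\subset Q_{j^\star}$. With conditional probability at least
\[
1-\big(n(\bar l+1)(N+1)+N+2s\big)e^{-C_0\Lambda},
\]
the inclusion $W\subset Q_{j^\star}$ is preserved and, if the sweep is completed, the following hold.
\begin{enumerate}
\item[(a)] For every $i$, the hypothesis of Lemma~\ref{lem:probe} holds for $A^i$ and $X^i$.
\item[(b)] For every $j\in A_0$, we have $V_j:=\sum_{i:j\in X^i}v_{ij}\le b_j+5\gamma\Gamma$.
\end{enumerate}
\end{lemma}
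\begin{proof}
\emph{Part (a).} During a search, the set $A$ and the set of found indices change only at a find. They therefore pass through at most $N+1$ states. If a probe finds a new index with probability more than $\chi$ in some state, then the search stops in that state with probability at most $e^{-\chi J}\le e^{-C_0\Lambda}$. Outside these events, a probe on $A^i$ returns an index outside $X^i$ with probability at most $(\bar l+1)\chi<\gamma/(640(\bar k+1))$.

\emph{Preservation of $W$.} Let $x$ be a vertex of $W$, and consider the increments of $\Psi_{j^\star}(x)$. Condition each increment on the past, including the probes that produce it but not its coin. A level-$0$ increment is then constant. By \eqref{eq:entries}, every other increment is at most $\theta=44s^2\tau$.

A pair $(i,j^\star)$ is found at most once, and it contributes $T_{ij^\star}(x)\le D_i(x)$ to the sum of the conditional means. We apply Lemma~\ref{lem:mart} with $a=\gamma\Gamma$, for which $\gamma a/\theta=C_0\Lambda$. Except with probability $e^{-C_0\Lambda}$, at all times
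\[
\ell(x)+(1-\gamma)\Psi_{j^\star}(x)\le\ell(x)+\sum_iD_i(x)+\gamma\Gamma\le U+\gamma\Gamma.
\]
If this holds for all $2s$ vertices, the convex set \eqref{eq:cut} for $j^\star$ contains $W$.

\emph{Part (b).} On $A_0$ we have $-\gamma\Gamma\le b_j\le\Gamma$. The claim is thus trivial if $j$ belongs to no $A^i$. Otherwise, let $i$ be the last component with $j\in A^i$. After Search $(i,0)$ the cell has not been cut, and the other searches of component $i$ add at most $2\tau$ to $\langle\Psi_j\rangle_{Q_j}$. After these searches,
\[
\langle\Psi_j\rangle_{Q_j}\le\frac{b_j+\gamma\Gamma}{1-\gamma}+2\tau.
\]
Negligible pairs contribute at most $\tau$ to $V_j$. Apply the second inequality of Lemma~\ref{lem:mart} to the increments of $\langle\Psi_j\rangle_{Q_j}$, with the same $\theta$ and $a$. Except with probability $e^{-C_0\Lambda}$, it gives $(1-\gamma)(V_j-\tau)\le\langle\Psi_j\rangle_{Q_j}+\gamma\Gamma$. Hence
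\[
V_j\le\frac{b_j+\gamma\Gamma}{(1-\gamma)^2}+\frac{2\tau+\gamma\Gamma}{1-\gamma}+\tau\le b_j+5\gamma\Gamma,
\]
because $\gamma\le10^{-3}$ and $\tau\le\gamma\Gamma/100$.
\end{proof}

We call a sweep \emph{good} if the conclusions of Lemma~\ref{lem:sweep} hold.

\subsection{Analysis of a stage}
Different components are examined on different sets $A^i$. The next lemma shows that the single mixture $\bar w$ suits all of them.

\begin{lemma}\label{lem:average}
Suppose that a stage completes its $K$ sweeps and that they are good. Then
\[
F(x(w))\le U+18\gamma\Gamma\qquad\text{whenever }\bar w\le w\le2\bar w.
\]
\end{lemma}
\begin{proof}
Write $w_j=r_j\bar w_j$ with $r_j\in[1,2]$. Let $A_k^i$ and $X_k^i$ be the sets of sweep $k$, so that $A_{k-1}\supset A_k^i\supset A_k$, and put $A_{K+1}^i=\emptyset$. For each component $i$, define
\begin{align*}
w_j^{i,0}&=r_jp_j\big(\mathbf 1[j\in A_0]-\tfrac12\mathbf 1[j\in A_1^i]\big),\\
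w_j^{i,k}&=r_jp_j\big(2^{k-2}\mathbf 1[j\in A_k^i]+2^k\mathbf 1[j\in A_k]-2^{k-1}\mathbf 1[j\in A_{k+1}^i]\big),\qquad1\le k\le K.
\end{align*}
These vectors are nonnegative and sum to $w$. For $k\ge1$, the vector $w^{i,k}$ has support $A_k^i$, and on this set
\[
2^{k-2}\le w_j^{i,k}/p_j\le10\cdot2^{k-2}.
\]
Lemma~\ref{lem:probe} therefore applies to it. Also $D_i[w^{i,0}]\le8/n$. By subadditivity,
\begin{equation}\label{eq:decomp}
\sum_iD_i[w]\le8+(1+\gamma)\sum_{j\in A_0}\sum_{k=1}^K\ \sum_{i:j\in X_k^i}w_j^{i,k}v_{ij}.
\end{equation}

If $j\in A_K$, then $w_j^{i,k}$ does not depend on $i$. By Lemma~\ref{lem:sweep}(b), such an index contributes at most $w_j(b_j+5\gamma\Gamma)$ to the triple sum.

An index $j\in A_0\setminus A_K$ contributes at most
\[
\sum_{k=1}^K10\cdot2^{k-2}p_j(1+5\gamma)\Gamma\le5.25\cdot2^Kp_j\Gamma.
\]
These indices were cut and the round has not ended, so their total weight is less than $\gamma$. Since $|w|\ge2^Kp(A_K)\ge2^{K-1}$, their total contribution is at most $10.5\gamma\Gamma|w|$.

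Finally, $|w|(F(x(w))-U)=\sum_iD_i[w]-\sum_jw_jb_j$, and $-\gamma\Gamma\le b_j\le\Gamma$ on $A_0$. So \eqref{eq:decomp} yields
\[
F(x(w))-U\le16\cdot2^{-K}+\gamma\Gamma+15.5(1+\gamma)\gamma\Gamma\le18\gamma\Gamma.\qedhere
\]
\end{proof}

Because the bound holds for a whole family of mixtures, it also controls the tangent at the next reference point.

\begin{lemma}\label{lem:reference}
In the setting of Lemma~\ref{lem:average}, suppose that $y=x(\bar w)$ is not returned. Then the cells discarded in the next stage have total weight at most $144\gamma$.
\end{lemma}
\begin{proof}
Let $\ell'$ be the sum of the tangents at $y$, and let $b_j'=U-\ell'(u_j)$. Then $\sum_j\bar w_jb_j'=|\bar w|(U-F(y))<0$. Put $w_j=\bar w_j(1+\mathbf 1[b_j'<0])$. Since $\ell'\le F$, Lemma~\ref{lem:average} gives
\[
\sum_j\bar w_j(b_j')_+\le\sum_j\bar w_j(b_j')_-\le-\sum_jw_jb_j'=|w|\big(\ell'(x(w))-U\big)\le18\gamma\Gamma|w|.
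\]
We have $|w|\le2^{K+2}$, and $\bar w_j\ge2^Kp_j$ on $A_K$. Hence $\sum_{j\in A_K}p_j(b_j')_+\le72\gamma\Gamma$. The discarded cells are those with $b_j'>\Gamma/2$, so Markov's inequality finishes the proof.
\end{proof}

\subsection{Oracle complexity}
\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:lip} hold, let $\epsilon,\delta\in(0,\frac12)$, and let $\Lambda=\ln(8nNs/(\epsilon\delta))$. There is a randomized method that makes
\[
O\big((sn+s^3N)\Lambda^{12}\big)
\]
oracle calls and, with probability at least $1-\delta$, returns $x\in R\bb$ with $F(x)\le F_E^*+\epsilon GR$. The point $x$ need not lie in any $E_j$.
\end{theorem}
\begin{proof}
\emph{A fixed target.} Let $U\ge F_E^*+2\epsilon$, and suppose that all sweeps are good. We show that Algorithm~\ref{alg:main} returns a point. A cut with $\Psi_j=0$ preserves $W$, because $\ell\le F\le U$ on $W$. Hence $W\subset Q_{j^\star}$ throughout, and the total volume stays positive.

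A round starts with $p(A)\ge3/4$. Its first stage discards nothing, since $b_j\le F(0)-\ell(u_j)\le1$. By Lemma~\ref{lem:reference}, until the round ends we have
\[
p(A)\ge\tfrac34-144\gamma S-\gamma>\tfrac12.
\]
In stage $S$ we have $\Gamma\le\epsilon$. If that stage completes its sweeps, then $y$ is returned, by Lemma~\ref{lem:average}.

So each round either returns a point or cuts cells of total weight at least $\gamma$. In the second case the total volume shrinks by a factor of at most $1-\gamma/(2e)\le e^{-\gamma/6}$. Since $W$ survives, the total volume is always at least $N^{-1}(\epsilon/\sqrt s)^s$ times its initial value. The rounds therefore do not run out.

\emph{Bisection.} Start with $[U_-,U_+]=[F(0)-1,F(0)]$, and run Algorithm~\ref{alg:main} at the midpoint. The midpoint replaces $U_+$ after a success and $U_-$ after a failure. Throughout, $U_-\le F_E^*+2\epsilon$, and a point with value at most $U_++\epsilon$ is known. After $S$ steps this point has value at most $F_E^*+4\epsilon$. We then replace $\epsilon$ by $\epsilon/4$.

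\emph{Probability.} There are $O(\Lambda)$ targets, $O(s\Lambda^2)$ rounds per target, $O(\Lambda)$ stages per round and $O(\Lambda)$ sweeps per stage. This makes $O(s\Lambda^5)$ sweeps. By Lemma~\ref{lem:sweep}, for large $C_0$ all sweeps with $U\ge F_E^*+2\epsilon$ are good with probability at least $1-\delta$.

\emph{Cost.} A find in a search that is actually run increases $\langle\Psi_j\rangle_{Q_j}$ by more than $\tau$. A cell that survives the cutting rule has $\langle\Psi_j\rangle_{Q_j}\le2\Gamma$. A cell is found at most once between two applications of the rule. Hence a sweep has at most $N(2\Gamma/\tau+1)=O(s^2N\Lambda^3)$ such finds.

Each find, and each end of a search, takes at most $J=O(\Lambda^4)$ probes of at most two oracle calls each. A sweep has at most $n(\bar l+1)$ searches, so it costs $O((n+s^2N)\Lambda^7)$ calls. Multiplying by the number of sweeps gives the stated bound, which also covers the passes at the reference points.
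\end{proof}

Taking the lines through $N$ given points yields the bound $\widetilde O(n+N)$ mentioned in the introduction. Taking coordinate subspaces yields the following.

\begin{corollary}\label{cor:sparse}
Let the functions $f_i+h$ be as in Assumption~\ref{ass:lip}, and suppose that $F$ has an $s$-sparse minimizer in $R\bb$. With probability at least $1-\delta$, a point with error at most $\epsilon GR$ is found with
\[
O\Big(\big(sn+s^3\tbinom ds\big)\Lambda^{12}\Big)
\]
oracle calls, where $\Lambda$ is computed with $N=\binom ds$. If $n\ge s^2\binom ds$, this amounts to $O(s\ln^{12}\frac n{\epsilon\delta})$ passes.
\end{corollary}

If $F$ is also $\mu$-strongly convex, the output satisfies $\|x-x^*\|^2\le2\epsilon GR/\mu$. The conditioning then affects the cost of reaching a given distance only through $\Lambda$.

\section{Methods with oblivious sampling}\label{sec:obl}
We now adopt the smoothness assumption of \cite{SWYY}, together with sparsity.

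\begin{assumption}\label{ass:smooth}
Each $f_i$ is twice continuously differentiable with $\mu I\preceq\nabla^2f_i\preceq LI$ and $\mu>0$. The function $h$ is proper, closed and convex. The minimizer $x^*$ of $F$ has at most $s$ nonzero entries. The numbers $\mu,L,s$ are given, and $\kappa=L/\mu$.
\end{assumption}

An oblivious method may choose its query points arbitrarily. Its indices $i_1,i_2,\dots$ may be random but do not depend on the answers. This covers uniform sampling, minibatches, reshuffling, and full gradients at times chosen by coin flips.

\subsection{A lower bound}
\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $h=\|\cdot\|_1$, and let $m$ be an integer with
\[
4s\le m\le d,\qquad\kappa\ge1+2^{10}\,n\,\frac{m^3}s\ln\frac{2m}s.
\]
Suppose that an oblivious method makes $T$ calls and, on every problem satisfying Assumption~\ref{ass:smooth} with $x^*\ne0$, returns $x$ with $\|x-x^*\|<\|x^*\|/(2m)$ with probability at least $1/2$. Then $T\ge n(cm-1)$. This holds even if a call returns all existing derivatives of the component.
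\end{theorem}
\begin{proof}
\emph{The instance.} By rescaling $x$ and $F$, we may take $\mu=1/(8m)$. Put
\[
t=\ln\frac{2m}s,\qquad\omega=\frac s{32mt},\qquad\zeta=\frac\omega m.
\]
Let $\xi_1,\dots,\xi_m$ be independent standard exponential variables. Let $\Sigma=\{l:\xi_l>t\}$ and $\beta=|\Sigma|/m$. Set $o_l=\omega\xi_l$ for $l\notin\Sigma$ and $o_l=1$ for $l\in\Sigma$. With $z_l(x)=x_l-\frac1m\sum_{r\le m}x_r$, define
\[
\Xi(x)=\max_{l\le m}\big(z_l(x)-o_l\big),\qquad\Xi_0(x)=-\mu\sum_{l\in\Sigma}z_l(x)-\frac\beta2.
\]
All affine pieces here are $1$-Lipschitz.

We smooth $\max\{\Xi,\Xi_0\}$ locally, as in \cite{GN}. Take its Moreau envelope with parameter $\zeta/4$, and convolve it with a mollifier of radius $\zeta/8$. The result $\varphi$ is convex and $C^\infty$, with $\nabla^2\varphi\preceq(4/\zeta)I$. Near any point it depends only on the pieces that are less than $\zeta$ below the maximum at that point. For an independent uniform index $i^\star$, let
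\[
f_i(x)=\frac\mu2\|x\|^2-\sum_{l\le m}x_l+n\,\mathbf 1[i=i^\star]\,\varphi(x).
\]
The condition number is at most $1+4n/(\zeta\mu)=1+2^{10}nm^3t/s\le\kappa$.

The variable $|\Sigma|$ is binomial with mean $s/2$. The event $\mathcal E=\{s/4\le|\Sigma|\le s\}$ has probability at least an absolute constant $c_0>0$. This follows from Chebyshev's inequality for $s\ge16$, and from $\Pr[|\Sigma|=s]\ge(2e)^{-s}$ otherwise. On $\mathcal E$ we have $\beta\le1/4$ and $\zeta\le\omega t\le\beta/8$.

\emph{The minimizer.} On $\mathcal E$, the point $x^*=(1-\beta)\mathbf 1_\Sigma$ satisfies
\begin{equation}\label{eq:atopt}
\Xi(x^*)\le-\tfrac34\beta,\qquad\Xi_0(x^*)\ge-\tfrac58\beta.
\end{equation}
Thus $\nabla\varphi(x^*)=\nabla\Xi_0$. The gradient of $\frac1n\sum_if_i$ at $x^*$ equals $-1$ on $\Sigma$, equals $\mu\beta-1$ on the other coordinates up to $m$, and vanishes beyond $m$. So $x^*$ minimizes $F$, and it is $s$-sparse.

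\emph{A simulated oracle.} Without conditioning on $\mathcal E$, run the method on the instance built from $\Xi$ alone. Count its output as one more query to component $i^\star$. Since the method is oblivious, the number of queries to $i^\star$ is independent of $\xi$ and has mean $T/n+1$.

At such a query $x$, lower a threshold $a$ continuously from $+\infty$ to $\Xi(x)-\zeta$. \emph{Expose} the index $l$, revealing $o_l$, as soon as $z_l(x)-a\ge\omega\min\{\xi_l,t\}$. Exposed indices stay exposed. A piece is exposed by the time $a$ reaches its value. Hence the exposed data determine both the stopping point and the answer.

No new index outside $\Sigma$ is exposed while $a>\Xi(x)$, and almost surely at most one is exposed at $a=\Xi(x)$. By memorylessness, each remaining index is exposed as a nonmember of $\Sigma$ in the last interval, of length $\zeta$, with probability at most $\zeta/\omega=1/m$. So a query exposes at most two new indices outside $\Sigma$ in expectation.

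Now fix $l$ and all randomness except $\xi_l$. The run does not depend on $\xi_l$ until $l$ is exposed. If $l$ is exposed when $\xi_l>t$, it is therefore also exposed for every $\xi_l\le t$. Since $\Pr[\xi_l>t]=s/(2m)\le1/8$,
\[
\Pr[l\text{ is exposed},\ l\in\Sigma]\le\frac sm\Pr[l\text{ is exposed},\ l\notin\Sigma].
\]
Let $Z$ be the total number of exposed indices in $\Sigma$. Then $\e Z\le2s(T/n+1)/m$, and
\begin{equation}\label{eq:Z}
\Pr[Z>s/32\mid\mathcal E]\le\frac{64(T/n+1)}{c_0m}.
\end{equation}

\emph{The true oracle.} Suppose that $\mathcal E$ holds and $Z\le s/32$. At a query $x$ to $i^\star$, an exposed index of $\Sigma$ has $z_l(x)\le\Xi(x)+1$. Every other index has $z_l(x)\le\Xi(x)+\omega t$. Since $\sum_lz_l=0$,
\[
\Xi(x)\ge-\omega t-Z/m\ge-\beta/4.
\]
Also $-\sum_{l\in\Sigma}z_l(x)=\sum_{l\notin\Sigma}z_l(x)\le m(\Xi(x)_++\omega t)$. Therefore
\[
\Xi(x)-\Xi_0(x)\ge\Xi(x)-\tfrac18\big(\Xi(x)_++\omega t\big)+\tfrac\beta2>\tfrac\beta8\ge\zeta.
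\]
So the true oracle gives the same answers as the simulated one. By \eqref{eq:atopt}, the output satisfies $\|x-x^*\|\ge\Xi(x)-\Xi(x^*)\ge\beta/2\ge\|x^*\|/(2m)$, and the method fails. The right side of \eqref{eq:Z} must thus be at least $1/2$, which proves the theorem with $c=c_0/128$.
\end{proof}

We record three consequences.
\begin{itemize}
\item Take $s=1$ and $m=d$. The instances have $R=1$ and $G=O(n+\sqrt d)$, and an error that is inverse polynomial in $nd$ gives the required distance. Oblivious methods need $\Omega(nd)$ calls on them for large $d$, while Corollary~\ref{cor:sparse} needs $\widetilde O(n+d)$.
\item When all components are equal, every method is effectively oblivious. The case $n=1$ of the theorem then gives the lower bound $\Omega(d)$ for all methods.
\item Let $h=\|\cdot\|_1$ and $f_i=\frac12\|x\|^2\pm2n\mathbf 1[i=i^\star]x_1$, with random $i^\star$ and a random sign. The minimizer is $\mp e_1$, so success with probability $2/3$ needs $\Omega(n)$ calls. Together with the previous item, this shows that Corollary~\ref{cor:sparse} is optimal up to logarithms for $s=1$ and $\epsilon\le(2nd)^{-C}$, where $C$ is an absolute constant.
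\end{itemize}

\subsection{A matching upper bound}
As in Catalyst \cite{Catalyst}, we solve proximal subproblems by variance reduction. As in \cite{Loginov,MBGM}, each step gives either a descent or a deep cut. We place the cuts at barycenters of a Laplace measure.

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{ass:smooth} hold with $\kappa\ge n$. There is an oblivious first-order method that finds $x$ with $\|x-x^*\|\le\epsilon\|x^*\|$, with probability at least $1-\delta$, in $\widetilde O(\min\{d,(s\kappa/n)^{1/3}\})$ passes.
\end{theorem}
\begin{proof}
We use standard facts about a proximal gradient step $x\mapsto x'$ with step size $1/L'$, applied to a composite function $\Phi$ with an $L'$-smooth part and minimizer $\hat x$. It satisfies $\|x'-\hat x\|\le\|x-\hat x\|$ and $\Phi(x')-\Phi(\hat x)\le\frac{L'}2\|x-\hat x\|^2$. With one more pass it yields an element of $\partial\Phi(x')$ of norm at most $2L'\|x'-x\|$.

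\emph{The subproblem.} Let $\sigma=L/n$. Given $y$, let $\hat x$ minimize $\Phi=F+\frac\sigma2\|\cdot-y\|^2$. Here $L'\le2L$, and the condition number is at most $2n$. Take one proximal gradient step from $y$, and then run Prox-SVRG. By \cite{XZ}, it halves the expected error in $O(1)$ passes, using only uniform samples and full gradients. After $O(\ln(n/\delta'))$ passes it is within distance $\|y-\hat x\|/(32n)$ of $\hat x$, with probability at least $1-\delta'$.

A further proximal gradient step gives $x^+$ and $e\in\partial\Phi(x^+)$ with $\|e\|\le\frac\sigma4\|y-\hat x\|\le\frac\sigma3\|y-x^+\|$. The vector $g=e+\sigma(y-x^+)$ then has $\|g\|\ge2\|e\|$, so
\begin{equation}\label{eq:prox}
g\in\partial F(x^+),\qquad g^\top(y-x^+)\ge\|g\|^2/(2\sigma).
\end{equation}
We choose $\delta'$ so that this holds in all subproblems with probability at least $1-\delta$.

\emph{Halving the error.} Suppose that $F(x)-F(x^*)\le\Delta$, so that $\|x-x^*\|\le r:=\sqrt{2\Delta/\mu}$. Let $\bar x$ retain the $s$ entries of $x$ that are largest in absolute value. Then $\|\bar x-x^*\|_1\le2\sqrt{2s}\,r$. Put
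\[
\alpha=(s\kappa/n)^{-1/3},\qquad\rho=\sqrt{\frac\Delta{2\alpha\sigma}},\qquad T=\Big\lceil\frac C\alpha\ln\frac2\alpha\Big\rceil,\qquad\vartheta=\frac\rho{2\ln3T},
\]
where $C$ is a large constant. Note that $\|\bar x-x^*\|_1\le6\rho/\alpha$. Let $\nu$ be the probability measure with density proportional to $\exp(-\|z-\bar x\|_1/\vartheta)$.

Start with $P=\rbb^d$ and repeat the following step $T$ times. Let $z$ be the barycenter of $\nu$ restricted to $P$, and compute \eqref{eq:prox} at $y=(1-\alpha)x+\alpha z$. If $F(x^+)\le F(x)-\alpha\Delta/8$, replace $x$ by $x^+$. Otherwise intersect $P$ with $\{z':g^\top(z'-z)\le0\}$.

Suppose that the error of $x$ stays above $\Delta/2$. Then $x$ is replaced fewer than $4/\alpha$ times. In every other step, convexity gives $g^\top(x-x^+)\le\alpha\Delta/8$ and $g^\top(x^+-x^*)\ge3\Delta/8$. Since $\alpha(z-x^+)=(y-x^+)-(1-\alpha)(x-x^+)$,
\[
g^\top(z-x^*)\ge\frac{\|g\|^2}{2\alpha\sigma}+\frac\Delta4\ge\rho\|g\|,\qquad g\ne0.
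\]
So every cut retains $x^*$ with margin $\rho$.

Let $\eta$ have independent standard Laplace coordinates. For a unit vector $a$ we have $\e e^{a^\top\eta/2}=\prod_l(1-a_l^2/4)^{-1}\le4/3$. Hence $x^*+\vartheta\eta$ violates a given cut with probability at most $1/(2T)$, and it lies in the final $P$ with probability at least $1/2$. Comparing its density with that of $\nu$ gives
\[
\nu(P)\ge\tfrac12e^{-\|\bar x-x^*\|_1/\vartheta}\ge\tfrac12e^{-12\ln(3T)/\alpha}.
\]
By Gr\"unbaum's inequality, each cut multiplies $\nu(P)$ by at most $1-1/e$. So there are $O(\ln(3T)/\alpha)$ steps in all, which contradicts the choice of $T$ for large $C$. The error is therefore halved within $T$ steps.

Alternatively, take $\alpha=1$ and let $\nu$ be uniform on the ball of radius $2r$ about the initial $x$. The ball of radius $\rho\le r$ about $x^*$ survives all cuts, so $O(d\ln2\kappa)$ steps halve the error.

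\emph{Initialization.} One proximal gradient step from $0$ gives a point and a subgradient $e$ of $F$ there, with $\|e\|\le4L\|x^*\|$. We can start with $\Delta=\|e\|^2/(2\mu)$, and $O(\ln(2\kappa/\epsilon))$ halvings suffice.
\end{proof}

\begin{corollary}\label{cor:obl}
Let Assumption~\ref{ass:smooth} hold with $h=\|\cdot\|_1$ and $\kappa\ge n$, and let $\epsilon<1/(2\kappa)$. The worst-case number of passes that the best oblivious method needs to reach $\|x-x^*\|\le\epsilon\|x^*\|$ with probability $2/3$ is
\[
\widetilde\Theta(M),\qquad M=\min\big\{d,\ \sqrt{\kappa/n},\ (s\kappa/n)^{1/3}\big\}.
\]
This holds with or without access to Hessians.
\end{corollary}
\begin{proof}
The upper bound follows from Theorem~\ref{thm:upper} and \cite{Katyusha}. For the lower bound, let $m=\lfloor M/(C\ln2M)\rfloor$ with $C$ a large constant. If $m<\max\{4,2/c\}$, then $M$ is bounded and the bound $\Omega(n)$ above suffices. Otherwise let $s'=\min\{s,\lfloor m/4\rfloor\}$. Since $m^3/s'\le\max\{m^3/s,8m^2\}$, Theorem~\ref{thm:lower} applies with $s'$ in place of $s$.
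\end{proof}

\section{Conclusions}\label{sec:con}
We have shown that the benefit of a sparse solution in \eqref{eq:main} depends on how the components are sampled.
\begin{itemize}
\item With adaptive sampling and Lipschitz convex objectives, competing with $N$ subspaces of dimension $s$ costs $\widetilde O(sn+s^3N)$ oracle calls. For fixed sparsity $s$ and $n\ge d^s$, the number of passes is polylogarithmic.
\item With oblivious sampling, smooth and strongly convex $\ell_1$-regularized problems with $\kappa\ge n$ need $\widetilde\Theta(\min\{d,\sqrt{\kappa/n},(s\kappa/n)^{1/3}\})$ passes at high accuracy. No Hessian approximation can improve this worst case.
\end{itemize}
It remains open whether $\binom ds$ can be replaced by a polynomial in $d$ and $s$, and whether the probe has a practical counterpart for stochastic quasi-Newton methods.

\end{document}
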